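# Topology Estimation from One Agent without Excitation in Synchronizing Polynomial Networks with Meromorphic Time-varying Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the time-varying topology of a nonlinear network is determined by the state of one agent on one arbitrarily short time interval, with no exciting signal. The agents are scalar, and their closed-loop dynamics are polynomials of degree $d\ge3$ with a common leading coefficient. The weights are nonnegative. The weights and all other coefficients are unknown meromorphic functions of time, a class that contains every band-limited signal. The graph is strongly connected and, if $d=3$, has a one-way edge or an odd cycle. For almost every initial state, no smaller network of this class explains the measurement, and every one of the same size that does has the true weights at all times, up to relabelling. Consequently, a decentralized feedback gives exponential synchronization together with exact recovery of such weights. For bounded band-limited weights the recovery is continuous in the measurement, although we prove no rate. The result fails for linear agents and for weights that are only real-analytic.

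## I. Introduction

The behaviour of a robot team, a neural circuit or a population of signalling cells depends on who influences whom. These influences are rarely known, they change over time, and often only a few components can be observed. When the components are also meant to agree, a further difficulty appears: a diffusive link carries no signal between agents that have the same state.

Adaptive observers recover a static topology when the coupling signals are linearly independent [1], [2], a condition that synchronization destroys [3]. Slowly varying weights were tracked numerically in [4] by means of chaotic signals and distinct link delays. Partial measurement is harder. For identical linear single-input single-output nodes, identifiability requires that all nodes be measured or all be excited [5]. Nonlinearity reduces the number of sensors needed, as shown in [6], [7] for time-invariant networks in which every node can be excited.

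Estimation and synchronization were combined in [8] by making the network follow an exciting auxiliary system, and this design has been extended to signed graphs [9], [10]. Piecewise constant topologies are estimated under exciting inputs in [11]. For continuously varying weights, Wang, Restrepo and Dimarogonas [12] state ultimate bounds on both errors. Their simulations show that more excitation improves the estimate and worsens the synchronization. These schemes measure every agent and inject a signal that keeps the agents apart.

This paper shows that, for meromorphic weights, neither is needed to determine the topology. Consider scalar polynomial agents of degree at least three, under the sign and connectivity conditions of Assumption 2 below. For almost every initial state, any piece of the trajectory of one agent determines the minimal number of agents and every weight at every time, up to relabelling (Theorem 1). The weights range over an infinite-dimensional class, with no known model, bandwidth or bound. The lower-order terms of the agents and their inputs may be unknown too. The proof continues the measured signal to complex time. Each agent leaves a branch point on it, and going around the branch points of agents $j$ and $k$ displaces that of $j$, to first order, in proportion to $w_{jk}$.

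Several ideas come from earlier work. Fefferman [13] read the weights of a feedforward neural network from the complex singularities of its output. Ziglin [14] used the branching of solutions to exclude first integrals. The differential-algebraic view of identifiability is that of [15], and the role of first integrals in single experiments is discussed in [16]. The Appendix adapts the use of Hankel-type determinants as plurisubharmonic functions of a parameter [17]. We know of no earlier result that recovers a nonparametric time-varying topology from one agent without excitation.

Section II formulates the problem. Section III proves the estimation result, and Section IV combines it with synchronization. Section V gives examples that delimit the assumptions, and Section VI concludes.

## II. Preliminaries

### A. Notations

The field of meromorphic functions on $\mathbb C$ is $\mathcal M$. Its elements that are real and have no pole on $[0,\infty)$ form the set $\mathcal M_{\mathbb R}$. The standard basis vectors are $e_j$. A null set is a set of Lebesgue measure zero. A *relabelling* is a permutation of the agents that fixes agent 1. For a weight matrix $W(t)=[w_{ij}(t)]$ with zero diagonal, the graph $\mathcal G$ has an edge $j\to i$ when $w_{ij}\not\equiv0$. This edge is *one-way* if $w_{ji}\equiv0$.

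### B. Model and problem formulation

We start from the model of [12], with the coupling strength absorbed in the weights:
$$
\dot x_i=f_i(x_i)-\sum_{j=1}^N w_{ij}(t)(x_i-x_j)+u_i,\qquad x_i\in\mathbb R. \tag{1}
$$
Fix an integer $d\ge3$ and a real number $a\neq0$. Put $p=d-1$ and $\zeta=e^{2\pi\mathrm i/p}$.

**Assumption 1.** The closed loop has the form
$$
\dot x_i=a x_i^d+\sum_{m=0}^{d-1}b_{im}(t)x_i^m+\sum_{j\ne i}w_{ij}(t)x_j,\qquad b_{im},\,w_{ij}\in\mathcal M_{\mathbb R}. \tag{2}
$$

A *network* is any system (2) with these values of $a$ and $d$. The coefficients $b_{im}$ absorb the diagonal of the Laplacian, local feedback, external inputs and differences between agents.

**Assumption 2.** We have $N\ge2$ and $w_{ij}(t)\ge0$ for $t\ge0$, and $\mathcal G$ is strongly connected. If $d=3$, then $\mathcal G$ has a one-way edge or a cycle of odd length.

A time $t_*>0$ is *regular* if every edge has positive weight at $t_*$. Under these assumptions, the other times form a discrete set.

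*Remark 1.* The class $\mathcal M_{\mathbb R}$ contains all real band-limited signals, including the sinusoidal weights simulated in [12]. It also contains transitions $1/(1+e^{-k(t-t_0)})$ of any steepness. It does not contain a nonzero weight that vanishes on an interval. Thus we require more regularity than [12], which only bounds the weights and their derivatives. Example 1 shows why.

The estimator observes $x_1$ on an interval and knows $a$ and $d$. It does not know $N$, $W$, the $b_{im}$ or the initial state. The problem is to determine $N$ and $W(t)$.

## III. Topology estimation from one agent

In this section we first study solutions with large complex initial states. We then show that almost every real trajectory carries the same information.

### A. Branch points of the rescaled network

Fix $t_*>0$ and substitute $t=t_*+\eta^ps$ and $x=\xi/\eta$ in (2). With a prime for $d/ds$, we obtain
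$$
\xi_i'=a\xi_i^d+\sum_{m<d}\eta^{d-m}b_{im}\xi_i^m+\lambda\sum_{j\neq i}w_{ij}\xi_j,\qquad \xi(0)=z, \tag{3}
$$
where $\lambda=\eta^p$ and the coefficients are evaluated at $t_*+\eta^ps$. In this subsection, $\eta$ and $\lambda$ are independent complex parameters.

For $\eta=\lambda=0$ and $z_j\ne0$, the solution satisfies
$$
\xi_j(s)^{-p}=pa\,(\sigma(z_j)-s),\qquad \sigma(z_j):=z_j^{-p}/(pa). \tag{4}
$$
Call $z^\circ\in(\mathbb C\setminus\{0\})^N$ *admissible* if no three of the points $0,\sigma_1,\dots,\sigma_N$ are collinear, where $\sigma_j=\sigma(z^\circ_j)$. Admissible points form a nonempty open set. Fix one, and let $\xi^\circ$ be the corresponding solution (4). It continues along every path in $X=\mathbb C\setminus\{\sigma_1,\dots,\sigma_N\}$.

Let $\gamma$ be a fixed path in $X$ starting at $0$. For $(z,\eta,\lambda)$ near $(z^\circ,0,0)$, the solution of (3) also continues along $\gamma$, and its final value $F_\gamma(z;\eta,\lambda)$ is holomorphic in the parameters. The statements below concern parameters sufficiently near $(z^\circ,0,0)$.

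Take any $\rho>0$ such that the closed disc of radius $2\rho$ about each $\sigma_j$ contains neither $0$ nor another $\sigma_k$. Let $D_j=\{|s-\sigma_j|<\rho\}$, and let $s_j\in[0,\sigma_j]$ be at distance $\rho/2$ from $\sigma_j$. Continuation "in $D_j$" means continuation along $[0,s_j]$ and then along a path in $D_j$.

**Lemma 1.** *There is a holomorphic function $\tau_j(z;\eta,\lambda)$, with $\tau_j(z;0,0)=\sigma(z_j)$, that has the following properties.*

*(i) The solution of (3) continues along every path in $D_j\setminus\{\tau_j\}$. The components $\xi_i$, $i\ne j$, stay bounded there, and $\xi_j\to\infty$ as $s\to\tau_j$.*

*(ii) If Assumption 2 holds, $t_*$ is regular and $\lambda\neq0$, then $\xi_1$ cannot be continued analytically to $\tau_j$ along any path in $D_j$.*

*Proof.* Use $v=1/\xi_j$ as the independent variable, and put
$$
g=a+\sum_{m<d}\eta^{d-m}b_{jm}v^{d-m}+\lambda v^d\sum_{k\ne j}w_{jk}\xi_k .
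$$
Then
$$
\frac{ds}{dv}=-\frac{v^{d-2}}{g},\qquad \frac{d\xi_i}{dv}=-\frac{v^{d-2}}{g}\,\xi_i'\quad(i\ne j), \tag{5}
$$
with $\xi_i'$ given by (3). The only singular term of $\xi_i'$ is $\lambda w_{ij}/v$. Since $d\ge3$, system (5) is holomorphic at $v=0$.

At $(z^\circ,0,0)$, its solution has $s(v)=\sigma_j-v^p/(pa)$ and is holomorphic on the disc $B=\{|v|^p\le2p|a|\rho\}$. For nearby parameters, the solution exists on $B$ and is close to this one. Set $\tau_j=s(0)$.

By Rouché's theorem, each point of $D_j$ has $p$ preimages under $s(\cdot)$, counted with multiplicity. The only critical point is $v=0$, which has multiplicity $p$. So $s(\cdot)$ is a covering over $D_j\setminus\{\tau_j\}$, and (i) follows. Moreover, near $\tau_j$ the solution is a Laurent series in $q=(s-\tau_j)^{1/p}$. The component $\xi_j$ has a simple pole in $q$, and the others are holomorphic.

For (ii), let $\delta_i(q)=\xi_i(\zeta q)-\xi_i(q)$. This is a difference of two solutions at the same $s$. We have $\delta_j=c_0q^{-1}+O(1)$ with $c_0\ne0$. For $i\neq j$,
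$$
\frac{d\delta_i}{dq}=pq^{p-1}\Big(h_i\delta_i+\lambda\sum_kw_{ik}\delta_k\Big),\qquad\delta_i(0)=0, \tag{6}
$$
where $h_i$ is holomorphic in $q$.

Let $\ell_i$ be the length of a shortest path from $j$ to $i$. If $\ell_i\ge\ell+1$, every in-neighbour $k$ of $i$ has $\ell_k\ge\ell$. Induction on $\ell$ in (6) therefore gives $\delta_i=O(q^{\ell p-1})$ whenever $\ell_i\ge\ell$. Only in-neighbours with $\ell_k=\ell_i-1$ contribute to the leading term. A second induction gives, for $\ell=\ell_i$,
$$
\delta_i=c_0\lambda^{\ell}\Big(\prod_{m=1}^{\ell}\frac p{mp-1}\Big)\big[W(t_*+\eta^p\tau_j)^{\ell}\big]_{ij}\,q^{\ell p-1}+O(q^{\ell p}).
$$
For $i=1$, the matrix entry is positive at $\eta=0$ by Assumption 2, and so it is nonzero nearby. Hence $\delta_1\not\equiv0$, and $\xi_1$ is not a power series in $q^p=s-\tau_j$. ∎

In case (ii), the germ of $\xi_1$ at $0$ thus determines all of $\tau_1,\dots,\tau_N$. We next compute how these points move from one sheet to another. Call a loop in $X$ based at $0$ *neutral* if its winding number about every $\sigma_j$ is zero.

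**Lemma 2.** *For a neutral loop $\gamma$, we have $F_\gamma=z+\lambda V_\gamma(z;\eta,\lambda)$ with $V_\gamma$ holomorphic, and*
$$
U_{\gamma,j}:=\sigma'(z_j^\circ)\,V_{\gamma,j}(z^\circ;0,0)=-\frac1a\sum_{k\ne j}w_{jk}(t_*)\int_\gamma\frac{\xi^\circ_k}{(\xi^\circ_j)^d}\,ds. \tag{7}
$$
*Consequently, as $(z,\eta,\lambda)\to(z^\circ,0,0)$,*
$$
\tau_j\big(F_\gamma(z;\eta,\lambda);\eta,\lambda\big)-\tau_j(z;\eta,\lambda)=\lambda\,(U_{\gamma,j}+o(1)). \tag{8}
$$

*Proof.* By (4) and neutrality, $F_\gamma(z^\circ;0,0)=z^\circ$. Let $\lambda=0$, so that the agents decouple and the first equation of (5) is scalar. Choose a disc in the $v$-plane whose interior contains all values of $1/\xi_j^\circ$ along $\gamma$. For small $\eta$, the solution $S(v)$ of that equation with $S(1/z_j)=0$ is holomorphic on this disc and close to $\sigma_j-v^p/(pa)$.

The identity $S(1/\xi_j(s))=s$ persists along $\gamma$, so $S(1/F_{\gamma,j})=0$. Since $S$ is injective on a fixed neighbourhood of $1/z_j^\circ$, we get $F_\gamma(z;\eta,0)=z$. Hence $F_\gamma-z$ is divisible by $\lambda$.

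Now let $\eta=0$. From (3),
$$
\big(s+\sigma(\xi_j)\big)'=-\frac\lambda a\sum_{k\ne j}w_{jk}(t_*)\frac{\xi_k}{\xi_j^d}.
$$
Integrating along $\gamma$ and differentiating at $\lambda=0$ gives (7). Equation (8) follows from $\tau_j(z;0,0)=\sigma(z_j)$. ∎

**Lemma 3.** *(i) For $j\ne k$ there is a neutral loop $\gamma_{jk}$, depending only on $\sigma_1,\dots,\sigma_N$, such that*
$$
-aU_{\gamma_{jk}}=I\,w_{jk}(t_*)e_j+I'\,w_{kj}(t_*)e_k, \tag{9}
$$
*where $I=\int_{\gamma_{jk}}\xi^\circ_k(\xi^\circ_j)^{-d}ds$ and $I'=\int_{\gamma_{jk}}\xi^\circ_j(\xi^\circ_k)^{-d}ds$ are both nonzero.*

*(ii) If Assumption 2 holds and $t_*$ is regular, the vectors $U_\gamma$ of the neutral loops span $\mathbb C^N$.*

*Proof.* Take a convex neighbourhood of $[\sigma_j,\sigma_k]$ that contains no other $\sigma_l$. Let $\gamma_{jk}$ follow an access path from $0$ to the midpoint of this segment, run the Pochhammer contour in that neighbourhood, and return. The Pochhammer contour is the commutator of a loop about $\sigma_j$ and a loop about $\sigma_k$, so $\gamma_{jk}$ is neutral.

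If $\{i,l\}\ne\{j,k\}$, then $\xi^\circ_l/(\xi^\circ_i)^d$ is holomorphic at one of the two endpoints. The commutator is contractible once that endpoint is filled in, so the integral vanishes. This proves (9).

On the segment $s=\sigma_j+r(\sigma_k-\sigma_j)$, $0<r<1$, equation (4) gives
$$
\xi_k^\circ/(\xi_j^\circ)^d=C\,r^{d/p}(1-r)^{-1/p},\qquad C\ne0.
$$
By Pochhammer's formula [18, §12.43],
$$
I=(1-\zeta)(1-\zeta^{-1})\,C\,(\sigma_k-\sigma_j)\int_0^1r^{d/p}(1-r)^{-1/p}\,dr\neq0 .
$$
The same computation applies to $I'$.

For (ii), first let $d\ge4$. Adding a turn about $\sigma_k$ to the access path multiplies $\xi_k^\circ$ by $\zeta^{-1}$. This replaces $(I,I')$ by $(\zeta^{-1}I,\zeta I')$. Since $\zeta\ne\zeta^{-1}$, the span contains $w_{jk}(t_*)e_j$. Every agent has an in-neighbour, so the span is $\mathbb C^N$.

Now let $d=3$. On the segment, $(\xi^\circ_j/\xi^\circ_k)^4=((1-r)/r)^2$. The integrand of $I'$ is therefore $Cr^{-1/2}(1-r)^{3/2}$, and $I'=I$. If the span were proper, some real $c\ne0$ would satisfy
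$$
c_jw_{jk}(t_*)+c_kw_{kj}(t_*)=0\qquad\text{for all }j\ne k .
$$
If $c_k=0$ and $k\to j$ is an edge, then $c_j=0$. By strong connectivity, no entry of $c$ vanishes. Every edge is then two-way and joins entries of opposite signs, contrary to Assumption 2. ∎

### B. Independence of the unexcited states

**Proposition 1.** *Let Assumptions 1 and 2 hold. There is a null set $\mathcal N\subset\mathbb R^N$ such that, for $x(0)\notin\mathcal N$, the functions $x_1,\dots,x_N$ are algebraically independent over $\mathcal M$ on every open subinterval of their interval of existence.*

*Proof.* Fix a regular time $t_*$ and an integer $m\geq 1$. Let $\mu_1,\dots,\mu_M$ be the monomials of degree at most $m$ in $N$ variables. By Lemma 3(ii), there are neutral loops $\gamma_1,\dots,\gamma_N$ whose vectors $V_i=V_{\gamma_i}(z^\circ;0,0)$ form a basis.

Put $\lambda=\eta^p$ with $\eta>0$. By Lemma 2, continuation along $\gamma_1^{n_1}\cdots\gamma_N^{n_N}$ takes $z^\circ$ to
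$$
z^\circ+\lambda\Big(\sum_in_iV_i+o(1)\Big),\qquad n\in\{0,\dots,m\}^N,\quad\eta\to0. \tag{10}
$$
No nonzero polynomial of degree at most $m$ vanishes on the grid $\{0,\dots,m\}^N$. This rank condition survives small perturbations and invertible affine maps. So it holds for the points (10) when $\eta$ is small.

Return to the original variables, and put $x^*=z^\circ/\eta$. We have found $M$ loops based at $t_*$ along which the solution with $x(t_*)=x^*$ continues to values $x^1,\dots,x^M$ with $\det[\mu_i(x^l)]\ne0$. This property is open in $x^*$, so we may assume that $x^*$ has no real coordinate.

Let $R>\|x^*\|_\infty$. Choose $r>0$ such that the solution $x(t;z)$ with $x(t_*)=z$ is holomorphic for $|t-t_*|<2r$ and $\|z\|_\infty<R+1$. Apply Lemma 4 of the Appendix to
$$
h_i(\theta,z)=\mu_i\big(x(t_*+r\theta;z)\big).
$$
For almost every $z\in(-R,R)^N$, the solution satisfies no polynomial relation of degree at most $m$ with entire coefficients. Meromorphic coefficients reduce to entire ones by clearing denominators. Letting $R$ and $m$ grow, we obtain one null set of exceptional states at time $t_*$.

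The flow from time $0$ to time $t_*$ is a diffeomorphism on its domain, so the corresponding initial states form a null set. Let $\mathcal N$ be the union of these sets over a sequence of regular times tending to $0$. Finally, solutions are real-analytic, so a relation on one subinterval holds on the whole interval of existence. ∎

*Remark 2.* The observers of [1]–[3] rely on linear independence of the coupling signals over the constants. For the present networks, Proposition 1 shows that this condition holds along almost every trajectory, even one that tends to synchrony. It also excludes polynomial relations with meromorphic coefficients.

### C. Recovery of the time-varying weights

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $x(0)$ lie outside the null set $\mathcal N$ of Proposition 1. Let $J\subset(0,\infty)$ be a nonempty open interval on which $x$ exists. Let $y$ be any solution on $J$ of any network (2), with $\tilde N$ agents and coefficients $\tilde b_{im},\tilde w_{ij}\in\mathcal M_{\mathbb R}$. Suppose that $y_1=x_1$ on $J$.*

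*Then $\tilde N\ge N$. If $\tilde N=N$, there is a relabelling $\pi$ such that*
$$
|\tilde w_{\pi(i)\pi(j)}(t)|=w_{ij}(t)\qquad\text{for all }i\ne j\text{ and all }t\ge0 .
$$
*In particular, the two topologies then coincide if the second also has nonnegative weights.*

*Proof.* We show that the two networks also have large complex solutions with the same first component, and we compare their branch points.

*Step 1: the number of agents.* Differentiating (2) repeatedly gives polynomials $P_k$ and $Q_k$, with coefficients in $\mathcal M$, such that
$$
P_k(t,x)=x_1^{(k)}=y_1^{(k)}=Q_k(t,y)\quad\text{on }J,\qquad k\ge0. \tag{11}
$$
Take a regular $t_*$, a small $\eta>0$, and $\lambda=\eta^p$. The Jacobian of $z\mapsto(\tau_1,\dots,\tau_N)$ at $z^\circ$ is close to $\operatorname{diag}(\sigma'(z_j^\circ))$, so this map is injective near $z^\circ$. By Lemma 1, its value is determined by the germ of $\xi_1$. Hence $z\mapsto(P_k(t_*,z))_{k\ge0}$ is injective on some open subset of $\mathbb C^N$.

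The gradients of these polynomials must have rank $N$ somewhere in that subset. Otherwise, near a point of maximal rank, all of them would be constant along a curve. So some $P_{k_1},\dots,P_{k_N}$ have a nonzero Jacobian determinant, and they are algebraically independent over $\mathcal M$.

By Proposition 1, the functions $x_1^{(k_1)},\dots,x_1^{(k_N)}$ are then algebraically independent over $\mathcal M$. By (11), they lie in the field $\mathcal M(y)$. Thus $\tilde N\ge N$. Assume from now on that $\tilde N=N$. These derivatives then form a transcendence basis of $\mathcal M(y)$, so every $y_l$ is algebraic over $\mathcal M(x)$.

*Step 2: $y$ grows at most linearly in $x$.* By Proposition 1, $\mathcal M(x)$ is a field of rational functions in $N$ variables. Let $\deg$ denote the total degree of the numerator minus that of the denominator. From (2),
$$
\deg\dot S\le\deg S+p\qquad\text{for all }S\in\mathcal M(x). \tag{12}
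$$
This is clear for polynomials, and it follows for quotients by taking logarithmic derivatives.

Let $L$ be a finite Galois extension of $\mathcal M(x)$ that contains all $y_l$, with group $G$. The derivation $d/dt$ extends uniquely to $L$, so it commutes with $G$. Every conjugate $\alpha y$, $\alpha\in G$, therefore satisfies the equations of the second network. Extend the valuation $-\deg$ to $L$, and put
$$
\mu=\max_{\alpha,l}\deg(\alpha y_l),\qquad S_n=\sum_{\alpha,l}(\alpha y_l)^n\in\mathcal M(x).
$$
Suppose that $\mu>1$. For $n\ge1$, the equations of the second network and (12) give, respectively,
$$
\deg(\dot S_n-naS_{n+p})\le(n+p-1)\mu,\qquad \deg\dot S_n\le n\mu+p .
$$
Both bounds are below $(n+p)\mu$. Hence $\deg S_n<n\mu$ for all $n>p$.

Divide the elements $\alpha y_l$ by one of degree $\mu$, and pass to the residue field, which has characteristic zero. We obtain finitely many elements, not all zero, whose $n$th power sums vanish for all $n>p$. A Vandermonde determinant rules this out. So $\mu\le1$, and each $y_l$ is a root of
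$$
\prod_{\alpha\in G}(T-\alpha y_l)=T^{|G|}+\sum_{i=1}^{|G|}r_{li}(t,x)T^{|G|-i},\qquad r_{li}\in\mathcal M(x),\quad\deg r_{li}\le i. \tag{13}
$$

*Step 3: transfer to large complex states.* Let $K\subset\mathcal M$ be a countable field that contains the coefficients of both networks, of all $P_k$ and $Q_k$, and of the numerators and denominators of the $r_{li}$. Take any $t_*>0$ that is not a zero or pole of a nonzero element of $K$. This excludes countably many times, and $t_*$ is regular.

Evaluation at $t_*$ embeds $K$ in $\mathbb C$. Choose an admissible $z^\circ$ whose coordinates are algebraically independent over the countable image. For rational $\eta>0$, the embedding extends to $K(x)$ by $x\mapsto z^\circ/\eta$. It extends further to the algebraic extension $K(x,y)$. Let $Y(\eta)\in\mathbb C^N$ be the image of $y$. By (11),
$$
P_k(t_*,z^\circ/\eta)=Q_k(t_*,Y(\eta))\qquad\text{for all }k. \tag{14}
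$$
The leading forms of the denominators in (13) do not vanish at $(t_*,z^\circ)$. Hence $r_{li}(t_*,z^\circ/\eta)=O(\eta^{-i})$, and so $Y(\eta)=O(1/\eta)$. Pass to a sequence $\eta\to0$ along which $\tilde z=\eta Y(\eta)$ converges to some $\tilde z^\circ$.

Put $\lambda=\eta^p$. Let $\xi$ and $\tilde\xi$ solve the rescaled systems (3) of the two networks, starting from $z^\circ$ and $\tilde z$. By (14), their first components have the same Taylor series at $s=0$. They therefore agree along every common continuation.

*Step 4: matching the agents.* At $\eta=\lambda=0$, the solution starting from $\tilde z^\circ$ is singular only at the points $\sigma(\tilde z_l^\circ)$ with $\tilde z^\circ_l\ne0$. Suppose that some $\sigma_j$ is not among them. Shrink $\rho$ so that the closure of $D_j$ avoids these points, and deform $[0,s_j]$ slightly within $X$ so that it avoids them too. For small $\eta$, the solution $\tilde\xi$ continues along this path and is holomorphic on $D_j$. The same is then true of $\xi_1$, which contradicts Lemma 1(ii).

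So the $N$ distinct points $\sigma_j$ all occur among at most $N$ points $\sigma(\tilde z^\circ_l)$. After permuting the agents of the second network,
$$
\tilde z_j^\circ=\epsilon_jz_j^\circ,\qquad\epsilon_j^p=1 .
$$
Thus $\tilde z^\circ$ is admissible, with the same set $X$, and $\tilde\xi_j^\circ=\epsilon_j\xi_j^\circ$. Lemmas 1(i), 2 and 3(i) do not use Assumption 2, so they apply to the second network. Its measured component is unbounded in $D_1$. By Lemma 1(i), the permutation therefore fixes agent 1.

*Step 5: reading the weights.* The common first component continues along every path in $D_j\setminus\{\tilde\tau_j\}$, but it cannot be continued to $\tau_j$. Hence
$$
\tau_j(z^\circ;\eta,\lambda)=\tilde\tau_j(\tilde z;\eta,\lambda).
$$
The same argument applies after both solutions have been continued around $\gamma=\gamma_{jk}$. So the equality also holds with $F_\gamma(z^\circ;\eta,\lambda)$ and $\tilde F_\gamma(\tilde z;\eta,\lambda)$ in place of $z^\circ$ and $\tilde z$. Subtract the two equalities, divide by $\lambda$, and let $\eta\to0$. By (8) and (9),
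$$
I\,w_{jk}(t_*)=\epsilon_k\epsilon_j^{-d}\,I\,\tilde w_{jk}(t_*).
$$
Since $I\neq0$, we get $|\tilde w_{jk}(t_*)|=w_{jk}(t_*)$ for all $j\ne k$.

The relabelling may depend on $t_*$, but one relabelling $\pi$ occurs for uncountably many $t_*$. The meromorphic functions $\tilde w_{\pi(j)\pi(k)}^2$ and $w_{jk}^2$ agree at all these times, so they are identical. ∎

*Remark 3.* The set $\mathcal N$ depends only on the true network. No genericity or connectivity is assumed of the competing network or of its solution. The restriction $\tilde N=N$ cannot be dropped, since one can always add an agent that influences nobody.

## IV. Simultaneous topology estimation and synchronization

Theorem 1 asks nothing of the input beyond the form (2). The input can therefore be devoted to synchronization.

### A. Design of the feedback laws

Let $\kappa>0$. If the $f_i$ are known, as in [12], apply
$$
u_i=-f_i(x_i)-\kappa x_i-x_i^5+\bar u(t), \tag{15}
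$$
where $\bar u\in\mathcal M_{\mathbb R}$ is common to all agents and may be zero. Each agent uses only its own state.

Suppose instead that all $f_i$ equal one polynomial $f$ of odd degree $d\ge3$ with negative leading coefficient, such as $x-x^3$. Then no cancellation is needed. With $L_f=\max\{0,\sup f'\}<\infty$, apply
$$
u_i=-(\kappa+L_f)(x_i-x_1). \tag{16}
$$
This input vanishes at synchrony.

### B. Exact estimation and synchronization

**Proposition 2.** *Consider (1) with $N\ge2$, nonnegative weights in $\mathcal M_{\mathbb R}$ and a strongly connected graph. Apply (15) or (16) in its setting above. For (16) with $d=3$, assume also that some edge joins two agents other than agent 1.*

*(i) Every solution exists for all $t\ge0$ and satisfies*
$$
\max_{i,j}|x_i(t)-x_j(t)|\le e^{-\kappa t}\max_{i,j}|x_i(0)-x_j(0)|.
$$

*(ii) For almost every $x(0)$, the restriction of $x_1$ to any open interval determines $W$ on $[0,\infty)$, up to relabelling, among all nonnegative $N\times N$ weight matrices with entries in $\mathcal M_{\mathbb R}$.*

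*Proof.* Diffusive terms are nonpositive at an agent with the largest state and nonnegative at one with the smallest. The local dynamics point inward when $|x_i|$ is large, so there is no finite escape time.

Let $\Delta=\max_ix_i-\min_ix_i$. The common term $\bar u$, or $(\kappa+L_f)x_1$, cancels in $\dot\Delta$. The remaining local term is $-\kappa x-x^5$, or $f(x)-(\kappa+L_f)x$, and its derivative is at most $-\kappa$. Hence $\dot\Delta\le-\kappa\Delta$ almost everywhere, which proves (i).

Under (15), the closed loop satisfies Assumptions 1 and 2 with $d=5$. Under (16), it has the form (2), with $\kappa+L_f$ added to each $w_{i1}$, $i\ne1$. If $d=3$ and the resulting graph has no one-way edge, the assumed edge forms a triangle with agent 1. So Assumption 2 holds again. The added weights are invariant under relabelling, and (ii) follows from Theorem 1. ∎

To treat measurement errors, fix $w_d,\Omega,R>0$. Let $\mathcal B$ be the set of $N\times N$ weight matrices whose entries are entire of exponential type at most $\Omega$ and lie in $[0,w_d]$ on $\mathbb R$. By Bernstein's inequality [19], $|\dot w_{ij}|\le\Omega w_d$, so these weights satisfy the bounds assumed in [12].

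**Proposition 3.** *In the setting of Proposition 2, let $W\in\mathcal B$, and let $x(0)$ be as in (ii) with $\|x(0)\|\le R$. Fix a bounded open interval $J\subset(0,\infty)$ and $T,\varepsilon>0$. Then there is $\delta>0$ with the following property. If $\hat x$ solves the closed loop with weights $\hat W\in\mathcal B$, and*
$$
\|\hat x(0)\|\le R,\qquad \sup_J|\hat x_1-x_1|\le\delta,
$$
*then a relabelling of $\hat W$ is within $\varepsilon$ of $W$ on $[0,T]$.*

*Proof.* Entries of matrices in $\mathcal B$ satisfy $|w(t)|\le w_de^{\Omega|\operatorname{Im}t|}$ on $\mathbb C$ [19]. By Montel's theorem, $\mathcal B$ is compact for locally uniform convergence. If the claim failed, a sequence of counterexamples with $\delta\to0$ would have a subsequence whose weights and initial states converge. By continuous dependence, the limit network would reproduce $x_1$ on $J$. Its weights would not be a relabelling of $W$, which contradicts Proposition 2(ii). ∎

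*Remark 4.* Any estimator that fits the data to within the noise level, with $\hat W\in\mathcal B$ and $\|\hat x(0)\|\le R$, is therefore consistent as the noise vanishes. The number $\delta$ depends on the true network, its initial state and $J$, and we have no estimate for it. Since the proof rests on analytic continuation, poor conditioning should be expected.

## V. Examples

The following examples are exact and show the role of the hypotheses.

*Example 1 (real-analytic weights).* Take $N\ge3$, constant positive weights, and (15) with $\bar u=0$. Given a solution with $x_3\not\equiv x_1$, set
$$
\tilde w_{12}=w_{12}+\varepsilon(x_3-x_1),\qquad\tilde w_{13}=w_{13}-\varepsilon(x_2-x_1).
$$
For small $\varepsilon\ne0$, these weights are positive, real-analytic and bounded, with bounded derivatives. The weight $\tilde w_{12}$ is not constant. Yet the two changes cancel in (1), so the whole trajectory is unchanged. Thus "meromorphic" cannot be replaced by "real-analytic", even when every agent is measured.

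*Example 2 (linear agents).* Let $\dot x=-\kappa x-\mathcal Lx$, where $\mathcal L$ is the Laplacian of constant positive weights. Put $H=\mathrm{Id}+\varepsilon e_2(e_2-e_1)^\top$ and $y=Hx$. Then $y_1=x_1$. For small $\varepsilon$, the matrix $H\mathcal LH^{-1}$ is again a Laplacian with positive weights, and $\tilde w_{12}=w_{12}/(1+\varepsilon)$. So the conclusion fails for every initial state if the nonlinearity is removed.

*Example 3 (the null set).* Under (15) or (16), a synchronized initial state gives the same trajectory for all weights. Hence "almost every" cannot be replaced by "every".

*Example 4 (cubic agents).* For constant $w>0$, the network $\dot x_1=ax_1^3+wx_2$, $\dot x_2=ax_2^3+wx_1$ has the first integral
$$
\frac{(ax_1x_2+w)^2}{x_1^2-x_2^2}.
$$
So Proposition 1 is false without the extra condition for $d=3$. We do not know whether Theorem 1 needs that condition.

## VI. Conclusions

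For scalar polynomial agents with meromorphic coefficients, under Assumptions 1 and 2, almost every trajectory reveals the whole time-varying topology through any time window of a single agent. In this class, exact topology estimation is compatible with exponential synchronization and needs no exciting signal. With noise-free measurements, the trade-off observed in [12] is therefore not intrinsic for such weights. Quantitative noise bounds, efficient algorithms, quadratic agents and vector-valued agents are not covered here.

## Appendix: On linear independence over the entire functions

The next lemma passes from the branching of one complex solution to independence along almost every real one. The coefficients of a relation may depend on the parameter $z$ in an arbitrary way.

**Lemma 4.** *Let $h_1,\dots,h_M$ be holomorphic near $\{|\theta|\le1\}\times\{\|z\|_\infty\le R\}\subset\mathbb C\times\mathbb C^N$. Let $z^*$ have no real coordinate and satisfy $\|z^*\|_\infty<R$. Suppose that there are $M$ loops in $\mathbb C$, based at $0$, along which the germs $h_i(\cdot,z^*)$ continue to germs $h_i^l$, $l=1,\dots,M$, with $\det[h_i^l(0)]\ne0$.*

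*Then, for almost every $z\in(-R,R)^N$, the functions $h_i(\cdot,z)$ are linearly independent over the entire functions of $\theta$.*

*Proof.* Work in the Hardy space $H^2$ of the unit disc, where $\|\sum_k c_k\theta^k\|^2=\sum_k|c_k|^2$. Let $G_n(z)$ be the norm of the exterior product of the $Mn$ vectors
$$
\theta^kh_i(\theta,z),\qquad 0\le k<n,\quad 1\le i\le M.
$$
Equivalently, $G_n^2$ is their Gram determinant. The exterior product is holomorphic in $z$, so $\log G_n$ is plurisubharmonic. Below, $C$ denotes constants independent of $n$. Hadamard's inequality gives $G_n\le C^n$ on the closed polydisc. Hence there is a constant $C_0$ such that
$$
\psi_n:=C_0-n^{-2}\log G_n\ge0\qquad\text{there, for all }n\ge1.
$$

*The sequence $\psi_n(z^*)$ is bounded.* Let $g_1,\dots,g_M$ be polynomials of degree less than $n$ with $\sum_i\|g_i\|^2=1$, and put $\varphi=\sum_ig_ih_i(\cdot,z^*)$. Then $|\varphi|\le2\|\varphi\|$ on $|\theta|\le1/2$. Each loop is covered by a fixed finite chain of discs on which the continuation of $\varphi$ is bounded by $C^n$.

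Apply the three-circles theorem along these chains. It gives an exponent $\beta\in(0,1)$ and a closed disc $D$ about $0$, both independent of $n$ and the $g_i$, such that
$$
\sup_D\Big|\sum_ig_ih_i^l\Big|\le C^n\|\varphi\|^\beta,\qquad l=1,\dots,M.
$$
Here we used that polynomials are unchanged by continuation. Shrink $D$ so that the matrix $[h_i^l]$ is invertible on it. Then $\sup_D|g_i|\le C^n\|\varphi\|^\beta$ for every $i$. Cauchy's estimates for the coefficients of the $g_i$ give $1\le C^n\|\varphi\|^\beta$.

Thus every singular value of the map $(g_i)\mapsto\varphi$ is at least $e^{-Cn}$. The product of these $Mn$ singular values is $G_n(z^*)$. So $G_n(z^*)\ge e^{-Cn^2}$, as claimed.

*A relation at $z$ forces $\psi_n(z)\to\infty$.* Suppose that $\sum_ic_ih_i(\cdot,z)=0$, with entire $c_i$ not all zero. After dividing by a power of $\theta$, reordering and scaling, we may assume that $c_1(0)=1$. Write $[c]_m$ for the Taylor polynomial of $c$ of degree less than $m$. For each $k<n$, replace the vector $\theta^kh_1$ by
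$$
\theta^k\sum_i[c_i]_{n-k}\,h_i=-\theta^k\sum_i\big(c_i-[c_i]_{n-k}\big)h_i .
$$
The left side shows that this change is triangular with unit diagonal, so it preserves $G_n(z)$. Since the $c_i$ are entire, the right side has norm at most $C_\Lambda\Lambda^{-(n-k)}$ for every $\Lambda>1$. Hadamard's inequality now gives
$$
G_n(z)\le (CC_\Lambda)^n\,\Lambda^{-n(n+1)/2}.
$$
As $\Lambda$ is arbitrary, $\psi_n(z)\to\infty$.

*Conclusion.* Each $z_j^*$ lies in the upper or the lower half of the disc of radius $R$. Let $\nu_j$ be the harmonic measure of that half-disc at $z_j^*$, and let $\nu=\nu_1\otimes\dots\otimes\nu_N$. The sub-mean inequality for $\log G_n$, applied in each variable, gives
$$
\int\psi_n\,d\nu\le\psi_n(z^*)\le C .
$$
By Fatou's lemma, the set where $\psi_n\to\infty$ has $\nu$-measure zero. Each $\nu_j$ has a positive density on $(-R,R)$, so this set meets $(-R,R)^N$ in a null set. It contains every $z$ at which a relation exists. ∎
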